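# A short proof of the convergence theorem for matrix elliptical sliced inverse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix elliptical sliced inverse regression (MESIR), due to Guo, Li, Wang and Zhou, multiplies an inverse-regression Kendall's tau matrix by the inverse of a calibrated scatter estimator. We give a short proof of their main convergence theorem, with the same rate and fewer assumptions. One contraction inequality, combined with Brouwer's theorem, produces the calibrated estimator together with its error bound. It replaces a gradient and Hessian analysis of a convex loss. The inverse-regression matrix needs no expansion, because the original slicing assumptions prevent the stated rate from tending to zero. We therefore also prove the rate under an alternative slicing condition that does permit consistency.

## 1. Introduction

Sliced inverse regression (Li, 1991) estimates reduction directions by comparing the variation of the curve $E(X\mid Y=y)$ with the scatter of the predictor $X$. For heavy-tailed elliptical vectors, Chen et al. (2022) measured both with Kendall's tau matrices. Guo et al. (2026) treated $p\times q$ matrix predictors, using the matrix Kendall's tau of He et al. (2025) and recalibrating its eigenvalues. Their main result, Theorem 1, states that with $n$ observations and $H$ slices the resulting matrix has error $O_p(a_n)$, where

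$$
a_n=p^{3/2}q^{1/2}H^{-1}+pH^{1/2}n^{-1/2}.
$$

Theirs is the only proof we know. It splits the inverse-regression error into four terms and then analyses the calibration as a convex minimization problem. The latter step requires a perturbation bound for the gradient, concentration of a fourth-order operator, a Hessian bound valid on a neighbourhood, and a change of parameters.

The calibration is the equation of Tyler (1987), applied to pairwise differences and restricted to an estimated eigenbasis. For independent vectors and no such restriction, Franks & Moitra (2020) and Lau & Ramachandran (2025) obtained sharper rates by showing that nearly balanced data with an expansion property need only a small rescaling. We use an elementary form of that principle, based on the ergodic coefficient of Dobrushin (1956). Contraction arguments for diagonal scaling also appear in Franklin & Lorenz (1989). None of these results is invoked in our proofs.

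This paper makes three contributions. First, we replace the optimization argument by the one-line inequality (7). From Guo et al. (2026) we retain the separation of eigenvector and eigenvalue errors, the idea of comparing spectral gaps, and a mixture representation of the standardized kernel. Each is proved here. Second, we show that the original assumptions force $a_n\gtrsim p$, which makes the inverse-regression bound immediate and avoids a gap in its original proof. Third, we establish the same bound under a different slicing condition that allows $a_n\to0$.

### 1.1. Notation

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a $p\times q$ matrix $V$, put

$$
\psi(V)=VV^\top/\|V\|_F^2,\qquad \psi(0)=0.
$$

Thus $0\preceq\psi(V)\preceq I$ and $\|\psi(V)\|_F\le1$. The symbol $\mathbb U$ denotes the average over all pairs $1\le i<j\le n$, and $D$ stands for $X_i-X_j$. The model, $p$, $q$ and $H$ may depend on $n$. Constants, including those implied by $\lesssim$, do not.

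## 2. Methodology

### 2.1. Preliminaries

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. In the matrix elliptical model,

$$
X\overset d=M+\xi\,\Sigma^{1/2}U\Omega^{1/2},\qquad \operatorname{tr}\Sigma=p,\quad \operatorname{tr}\Omega=q.
$$

Here $\Sigma$ and $\Omega$ are positive definite, $U$ is uniform on the Frobenius unit sphere, and $\xi\ge0$ is independent of $U$. As the definition of the estimator requires, $D\ne0$ almost surely.

A difference of independent spherical vectors is spherical. Hence, if $Z$ has independent standard normal entries,

$$
\frac{D}{\|D\|_F}\overset d=\frac{\Sigma^{1/2}Z\Omega^{1/2}}{\|\Sigma^{1/2}Z\Omega^{1/2}\|_F}. \tag{1}
$$

We treat the row mode; transposition gives the column mode. The marginal Kendall's tau matrix and its estimator are $K=pE\psi(D)$ and $\widehat K=p\,\mathbb U\psi(D)$.

### 2.2. Matrix elliptical sliced inverse regression

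Let $u_1,\ldots,u_p$ be any orthonormal eigenbasis of $\widehat K$. The calibrated estimator of Guo et al. (2026) is $\widehat K^{\rm cal}=\sum_a\widehat\lambda_au_au_a^\top$, where $\widehat\lambda$ is a positive solution of

$$
\lambda_a=p\,\mathbb U\frac{\|u_a^\top D\|_2^2}{\sum_b\|u_b^\top D\|_2^2/\lambda_b}\quad(a=1,\ldots,p),\qquad \sum_a\lambda_a=p. \tag{2}
$$

Suppose that $n=Hl$ with $H\ge2$. Consecutive intervals $J_1,\ldots,J_H$, depending only on the responses, divide the sample into slices of $l$ observations each. Write $m(y)=E(X\mid Y=y)$. Let $M_s=E(X\mid Y\in J_s)$, evaluated with $J_s$ held fixed, and let $\widehat M_s$ be the mean of the $X_i$ in slice $s$. The inverse-regression matrices are

$$
K^{\rm IR}=pE\psi\{m(Y_1)-m(Y_2)\},\qquad
\widehat K^{\rm IR}=p\binom H2^{-1}\sum_{s<t}\psi(\widehat M_s-\widehat M_t).
$$

## 3. Theoretical Analysis

The following conditions are numbered as in Guo et al. (2026).

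**Assumption 1.** The largest range of the observed responses within a slice is $O_p(H^{-1})$, and $\max_{s\ne t}\|M_s-M_t\|_F^{-1}=O_p(1)$.

**Assumption 2.** Every entry of $m$ is $L$-Lipschitz, for a constant $L$.

**Assumption 3.** $\|K^{\rm IR}\|_2=O(1)$.

**Assumption 4.** The predictor is matrix elliptical, and $\max_{a,b}EX_{ab}^2=O(1)$.

**Assumption 5.** The eigenvalues of $\Sigma$ are bounded away from zero and infinity.

Each is implied by its original counterpart. We have dropped a second ratio condition in Assumption 1, the lower eigenvalue bounds in Assumption 3, and the eigenvalue bounds on $\Omega$.

The original separation condition is written as $\max_{s\ne t}\|M_s-M_t\|_F^{-1}<\infty$, and the original proof uses it as a bound by a constant. We read it in the same way. Appendix C.2 shows that the theorem is false if the maximum is merely finite for each $n$.

We bound the two factors of the estimator in turn.

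**Proposition 1.** *Under Assumptions 1 and 2, $a_n\gtrsim p$ and $\|\widehat K^{\rm IR}-K^{\rm IR}\|_2\lesssim a_n$.*

**Proposition 2.** *Suppose that $X$ is matrix elliptical, Assumption 5 holds and $p=o(n^{1/2})$. Then (2) has exactly one positive solution with probability tending to one, and*

$$
\|\widehat K^{\rm cal}-\Sigma\|_2=O_p(pn^{-1/2}).
$$

Together they give Theorem 1 of Guo et al. (2026).

**Theorem 1.** *Under Assumptions 1–5, if $p=o(n^{1/2})$, then*

$$
\bigl\|(\widehat K^{\rm cal})^{-1}\widehat K^{\rm IR}-\Sigma^{-1}K^{\rm IR}\bigr\|_2
=O_p(p^{3/2}q^{1/2}H^{-1})+O_p(pH^{1/2}n^{-1/2}).
$$

By Proposition 1, this theorem does not imply consistency. The obstacle is that narrow adjacent slices cannot have well-separated means.

The original proof also uses more separation than it assumes. Its bound for the term $\mathbf A_4$ requires $\min_{s\ne t}\|M_s-M_t\|_F\gtrsim(pq)^{1/2}$, whereas only an upper bound of that order is established there. The next condition weakens this requirement by letting neighbouring means approach each other.

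**Assumption 1′.** The lengths of the slicing intervals satisfy $\max_s|J_s|=O_p(H^{-1})$, and

$$
T=\max_{s\ne t}\frac{(pq)^{1/2}|s-t|}{H\|M_s-M_t\|_F}=O_p(1).
$$

**Theorem 2.** *Theorem 1 also holds with Assumption 1′ in place of Assumption 1. The rate then improves to $O_p(pH^{-1}+pH^{1/2}n^{-1/2})$.*

Appendix C.2 gives a model for which this bound is $O_p(n^{-1/3})$.

## 4. Conclusion and Future Work

The calibration in MESIR is stable because, up to sampling error, its defining map shrinks the range of the relative eigenvalues by a factor of $2/3$. This fact and a comparison of spectral gaps give the calibration rate. The convergence theorem follows under the original assumptions, and also under a slicing condition compatible with consistency. We have not tried to relax $p=o(n^{1/2})$; the bounds of Lau & Ramachandran (2025) suggest that this may be possible.

---

Appendices A and B contain the entire proof of Theorem 1. Appendix C proves Theorem 2 and gives the two examples.

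## A. Technical Lemmas

We use the textbook symmetrization and contraction inequalities (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). Let $W_1,\ldots,W_k$ be independent copies of $W$, and let $\eta_i$ be independent uniform signs. For a uniformly bounded class of real functions $f$ and a 1-Lipschitz function $\phi$, the two inequalities give

$$
E\sup_f\sum_{i=1}^k\bigl[\phi\{f(W_i)\}-E\phi\{f(W)\}\bigr]\le2E\sup_f\sum_{i=1}^k\eta_if(W_i). \tag{3}
$$

**Lemma 1.** *Let $W$ be a matrix-valued function of an unordered pair of observations, with $\|W\|_F\le p$. For $\phi(x)=x$ and for $\phi(x)=|x|$,*

$$
\sup_{\|B\|_F\le1}(\mathbb U-E)\,\phi(\langle B,W\rangle)=O_p(pn^{-1/2}).
$$

*In particular, $\|\mathbb UW-EW\|_F=O_p(pn^{-1/2})$.*

*Proof.* The average $\mathbb U$ is itself an average, over permutations of the sample, of means over $k=\lfloor n/2\rfloor$ disjoint pairs (Hoeffding, 1963). By convexity and (3), the expected supremum is at most

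$$
\frac2kE\Bigl\|\sum_{i=1}^k\eta_iW_i\Bigr\|_F\le2pk^{-1/2}.
$$

The supremum is nonnegative, so Markov's inequality applies. ∎

**Lemma 2.** *Suppose that $X$ is matrix elliptical. Put $\sigma_a=u_a^\top\Sigma u_a$ and $S=\sum_a\sigma_au_au_a^\top$. Then $\|S-\Sigma\|_F\le3\|\widehat K-K\|_F$.*

*Proof.* Choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\mu_b)$ and $\Omega=\operatorname{diag}(\omega_j)$, and let $Q=\sum_{b,j}\mu_b\omega_jZ_{bj}^2$. By (1) and sign symmetry, $K$ is diagonal with entries $\kappa_b=p\sum_j\mu_b\omega_jE(Z_{bj}^2/Q)$. We have

$$
Q^{-1}=\int_0^\infty e^{-tQ}\,dt,\qquad E(Z_{bj}^2e^{-tQ})=\frac{Ee^{-tQ}}{1+2t\mu_b\omega_j}.
$$

For $q=1$, these identities give the formula of Dürre et al. (2016, Proposition 3). In general they show that, for $b\ne c$,

$$
\kappa_b-\kappa_c=(\mu_b-\mu_c)\,p\sum_j\omega_j\int_0^\infty\frac{Ee^{-tQ}\,dt}{(1+2t\mu_b\omega_j)(1+2t\mu_c\omega_j)}.
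$$

The numerator is at least $e^{-tpq}$ by Jensen's inequality. The denominator is at most $e^{2tpq}$, since $\mu_b+\mu_c\le p$ and $\omega_j\le q$. Each integral is therefore at least $1/(3pq)$, and $|\mu_b-\mu_c|\le3|\kappa_b-\kappa_c|$.

Fix $a$. Write $\widehat Ku_a=\widehat\kappa_au_a$, and regard the squared coordinates $w_b$ of $u_a$ as probabilities. Then $\sigma_a=\sum_bw_b\mu_b$, and comparing variances gives

$$
\|(\Sigma-S)u_a\|_2^2=\frac12\sum_{b,c}w_bw_c(\mu_b-\mu_c)^2
\le9\sum_bw_b(\kappa_b-\widehat\kappa_a)^2=9\|(K-\widehat K)u_a\|_2^2 .
$$

Now sum over $a$. ∎

## B. Proofs of MESIR Results

### B.1. Proof of Proposition 1

Both matrices lie between $0$ and $pI$, so $\|\widehat K^{\rm IR}-K^{\rm IR}\|_2\le p$. It remains to show that $a_n\gtrsim p$. This is clear if $l=1$ or $H<12$. Otherwise we find two adjacent slicing intervals inside an interval of length $O(H^{-1})$.

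Choose $C$ so that, for large $n$ and with probability at least $0.99$, all within-slice ranges are at most $C/H$ and $\min_{s\ne t}\|M_s-M_t\|_F\ge1/C$. Form a second sample by replacing $Y_1$ with an independent copy, and rank the $n+1$ responses, breaking ties at random. With probability tending to $1/9$, the old value has rank below $n/3$ and the new one has rank above $2n/3$. With positive probability, this happens and both samples satisfy the bounds involving $C$.

On that event, each order statistic $Y_{(k)}$ with $n/3\le k\le2n/3$ has rank $k-1$ in the second sample. Since $l\ge2$, any two consecutive ones share a slice in at least one of the samples. They therefore differ by at most $C/H$.

Take $s=\lceil H/3\rceil+1$. Then $J_s\cup J_{s+1}\subseteq[Y_{((s-1)l)},Y_{((s+1)l+1)}]$. This interval consists of two within-slice ranges and three of the spacings just bounded. Since $M_s$ and $M_{s+1}$ are averages of $m$ over subsets of it,

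$$
C^{-1}\le\|M_s-M_{s+1}\|_F\le5CL(pq)^{1/2}H^{-1}.
$$

The outer terms are deterministic. Hence $H\lesssim(pq)^{1/2}$ and $a_n\gtrsim p$. ∎

### B.2. Proof of Proposition 2

**Part I: sampling bounds.** Let $G=p\,\psi(\Sigma^{-1/2}D)$. Let $z_1,\ldots,z_q$ be independent $N(0,I_p)$ vectors, and let $\omega_j$ be the eigenvalues of $\Omega$. By (1), $G$ is distributed as a convex combination of the matrices $pz_jz_j^\top/\|z_j\|_2^2$, with weights proportional to $\omega_j\|z_j\|_2^2$. The lengths of the $z_j$ are independent of their directions. Hence $EG=I$ and, for unit vectors $v$ and $w$,

$$
E|v^\top Gv-w^\top Gw|\le E|(v^\top z_1)^2-(w^\top z_1)^2|
=\frac2\pi\|v+w\|_2\|v-w\|_2\le\frac4\pi<\frac43. \tag{4}
$$

The equality holds because $(v+w)^\top z_1$ and $(v-w)^\top z_1$ are independent.

With $\sigma_a$ and $S$ as in Lemma 2, define the unit vectors $v_a=\Sigma^{1/2}u_a/\sigma_a^{1/2}$, and put

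$$
g_a=v_a^\top Gv_a=\frac{p\|u_a^\top D\|_2^2}{\sigma_a\operatorname{tr}(D^\top\Sigma^{-1}D)},\qquad
\varepsilon=\max\Bigl\{\|\mathbb UG-I\|_2,\ \frac{\|S-\Sigma\|_2}{\lambda_{\min}(\Sigma)}\Bigr\}.
$$

Lemma 1, applied to $G$ and to $p\,\psi(D)$, together with Lemma 2 gives $\varepsilon=O_p(pn^{-1/2})$. Lemma 1 with $\phi(x)=|x|$ and $B=(vv^\top-ww^\top)/2$ transfers (4) to the sample, with error $o_p(1)$. That bound is uniform in $v$ and $w$, so it covers the data-dependent $v_a$. Thus, with probability tending to one,

$$
\varepsilon\le\tfrac1{14},\qquad |\mathbb Ug_a-1|\le\varepsilon,\qquad \mathbb U|g_a-g_b|\le\tfrac43\qquad\text{for all }a,b. \tag{5}
$$

The rest of the proof is deterministic on this event.

**Part II: the fixed point.** Substitute $\lambda_a=\sigma_ay_a$. Apart from the trace constraint, (2) becomes $y=F(y)$, where

$$
F_a(y)=\mathbb U\{g_ah(y)\},\qquad h(y)=\frac p{\sum_bg_b/y_b}. \tag{6}
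$$

Both $h$ and $F$ are nondecreasing and homogeneous of degree one, and $\sum_aF_a(y)/y_a=p$.

Since $(1-\varepsilon)\Sigma\preceq S\preceq(1+\varepsilon)\Sigma$,

$$
h(\mathbf 1)=\frac{\operatorname{tr}(D^\top\Sigma^{-1}D)}{\operatorname{tr}(D^\top S^{-1}D)}\in[1-\varepsilon,1+\varepsilon].
$$

Set $r=7\varepsilon\le1/2$. For $y$ in the cube $[1-r,1+r]^p$, monotonicity and homogeneity give $|h(y)-1|\le r+2\varepsilon$. Therefore, by (5),

$$
|F_a(y)-F_b(y)|\le|\mathbb U(g_a-g_b)|+(r+2\varepsilon)\,\mathbb U|g_a-g_b|\le2\varepsilon+\tfrac43(r+2\varepsilon)=2r. \tag{7}
$$

*Existence.* Let $c(y)=\{\max_aF_a(y)+\min_aF_a(y)\}/2-1$. By (7), the continuous map $y\mapsto F(y)-c(y)\mathbf 1$ sends the cube into itself. Brouwer's theorem gives a fixed point $y$. At this point,

$$
p=\sum_aF_a(y)/y_a=p+c(y)\sum_a1/y_a,
$$

so $c(y)=0$ and $F(y)=y$. Hence $\widehat\lambda_a=\sigma_ay_a/\bar y$ solves (2), where $\bar y=\sum_b\sigma_by_b/p$.

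*Rate.* Since $\sum_b\sigma_b=p$, we have $\bar y\in[1-r,1+r]$, and so $|\widehat\lambda_a-\sigma_a|\le4r\sigma_a$. It follows that

$$
\|\widehat K^{\rm cal}-\Sigma\|_2\le4r\|\Sigma\|_2+\|S-\Sigma\|_2\le29\varepsilon\|\Sigma\|_2=O_p(pn^{-1/2}).
$$

*Uniqueness.* We use the standard extremal-ratio argument, as in Dürre et al. (2016, Proposition 1). Let $y'$ be any positive fixed point, scaled so that $y\le y'$ with equality in some coordinate $a$. Suppose that $y_b<y_b'$. By (5), $\mathbb U(g_a+g_b)>\mathbb U|g_a-g_b|$, so $g_ag_b>0$ for some pair of observations. Then (6) gives $y_a=F_a(y)<F_a(y')=y_a'$, a contradiction. Thus all positive fixed points are proportional, and the trace constraint selects one. ∎

### B.3. Proof of Theorem 1

Proposition 2 and Assumption 5 imply $\|(\widehat K^{\rm cal})^{-1}\|_2=O_p(1)$. Moreover,

$$
(\widehat K^{\rm cal})^{-1}\widehat K^{\rm IR}-\Sigma^{-1}K^{\rm IR}
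=(\widehat K^{\rm cal})^{-1}\bigl\{(\widehat K^{\rm IR}-K^{\rm IR})-(\widehat K^{\rm cal}-\Sigma)\Sigma^{-1}K^{\rm IR}\bigr\}. \tag{8}
$$

By Propositions 1 and 2 and Assumptions 3 and 5, the expression in braces has norm $O_p(a_n+pn^{-1/2})=O_p(a_n)$. ∎

## C. Extension

### C.1. Proof of Theorem 2

One estimate controls both the slicing error and the noise in the slice means.

**Lemma 3.** *If a random matrix $V$ has mean $v$ and $E\|V-v\|_F^2\le r^2$, then, with an absolute constant and $0/0=0$,*

$$
\|E\psi(V)-\psi(v)\|_F+E\|\psi(V)-\psi(v)\|_F^2\lesssim\frac{r^2}{(r+\|v\|_F)^2}.
$$

*Proof.* The claim is immediate if $r=0$ or $\|v\|_F\le r$. Otherwise rescale so that $\|v\|_F=1>r$. Put $e=V-v$ and $\Delta=\psi(V)-\psi(v)$. Then $\|\Delta\|_F\le4\|e\|_F$. This is clear if $V=0$, and otherwise holds because $V/\|V\|_F$ is within $2\|e\|_F$ of $v$.

Expanding $\|V\|_F^2\,\psi(V)=VV^\top$ gives

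$$
\Delta=\bigl\{ve^\top+ev^\top-2\langle v,e\rangle vv^\top\bigr\}+\bigl\{ee^\top-\|e\|_F^2\,\psi(V)-2\langle v,e\rangle\Delta\bigr\}.
$$

The first bracket has mean zero, and the second has norm at most $10\|e\|_F^2$. The left side of the claim is therefore at most $26r^2$. ∎

*Proof of Theorem 2.* Put $\delta=H^{-1}+l^{-1/2}$. By (8) and Proposition 2, it suffices to show that $\|\widehat K^{\rm IR}-K^{\rm IR}\|_F=O_p(p\delta)$.

Let $E_Y$ denote expectation given the responses. Put $\bar m_s=E_Y\widehat M_s$ and

$$
r_s=L(pq)^{1/2}|J_s|+\bigl(E_Y\|\widehat M_s-\bar m_s\|_F^2\bigr)^{1/2}.
$$

Conditional independence gives

$$
H^{-1}\sum_sE\|\widehat M_s-\bar m_s\|_F^2=l^{-1}E\|X-m(Y)\|_F^2\lesssim pq/l.
$$

Hence $H^{-1}\sum_sr_s=O_p\{(pq)^{1/2}\delta\}$.

Given the responses, apply Lemma 3 with $v=\bar m_s-\bar m_t$ and $r=r_s+r_t$ to two random matrices. The first is $\widehat M_s-\widehat M_t$. The second is $m(Y_i)-m(Y_j)$, with $i$ and $j$ drawn independently and uniformly from slices $s$ and $t$. Since $\|M_s-\bar m_s\|_F\le r_s$, both bounds are at most a constant times

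$$
\rho_{st}=\min\bigl\{1,(r_s+r_t)^2/\|M_s-M_t\|_F^2\bigr\}.
$$

By Assumption 1′ and the inequality $\sum_{k\ge1}\min(1,x^2/k^2)\le2x$ for $x\ge0$, the average of these quantities over $s<t$ satisfies

$$
\bar\rho\lesssim T(pq)^{-1/2}H^{-1}\sum_sr_s=O_p(\delta).
$$

Let $A$ be the average of $p\,\psi\{m(Y_i)-m(Y_j)\}$ over pairs from different slices. The two bias bounds from Lemma 3 give

$$
\|E_Y\widehat K^{\rm IR}-A\|_F\lesssim p\bar\rho=O_p(p\delta).
$$

Given the responses, each summand of $\widehat K^{\rm IR}$ is correlated with fewer than $2H$ summands. The variance bound from Lemma 3 therefore gives

$$
E_Y\|\widehat K^{\rm IR}-E_Y\widehat K^{\rm IR}\|_F^2\lesssim p^2\bar\rho/H=O_p(p^2\delta^2).
$$

Finally, pairs within a slice make up a fraction at most $1/H$ of all pairs. Lemma 1 then yields $\|A-K^{\rm IR}\|_F\le2p/H+O_p(pn^{-1/2})$. Adding the three errors completes the proof. ∎

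### C.2. Examples

Take $p=2$, $q=1$, $H\asymp n^{1/3}$ and $X=(x_1,x_2)^\top\sim N(0,I_2)$. For $k\in\{1,3\}$, let $Y$ have conditional density $\{1+y^k\operatorname{sgn}(x_1)\}/2$ on $[-1,1]$, and let the $J_s$ partition this interval. Then $Y$ is uniform and

$$
m(y)=(2/\pi)^{1/2}(y^k,0)^\top,\qquad K^{\rm IR}=\operatorname{diag}(2,0).
$$

Assumptions 2–5 hold. The empirical quantiles have uniform error $O_p(n^{-1/2})$, so $|J_s|=\{2+o_p(1)\}/H$ uniformly in $s$.

If $k=1$, then $M_s$ is proportional to the midpoint of $J_s$. Assumption 1′ holds, and Theorem 2 gives the rate $n^{-1/3}$.

If $k=3$, the $M_s$ are still distinct for every $n$. With probability tending to one, a fraction of order $l^{-1/3}\asymp n^{-2/9}$ of the pairs of slices lies inside $[-l^{-1/6},l^{-1/6}]$. For such a pair, given the responses, the first coordinate of $\widehat M_s-\widehat M_t$ has second moment $O(1/l)$, and the second is $N(0,2/l)$. The $(2,2)$ entry of $\psi(\widehat M_s-\widehat M_t)$ thus has conditional mean bounded away from zero.

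These entries lie in $[0,1]$ for all pairs. Hence $\widehat K^{\rm IR}_{22}\gtrsim n^{-2/9}$ with probability bounded away from zero, whereas $K^{\rm IR}_{22}=0$ and $a_n\asymp n^{-1/3}$. By (8) and Proposition 2, the conclusion of Theorem 1 fails. The separation bound in Assumption 1 therefore cannot be replaced by finiteness for each $n$.
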